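# Reward-Free Exploration in Non-Linear RL: The Size of the Value Class Is a Lower-Order Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward-free reinforcement learning (RL) under Bellman completeness and Q-type Bellman Eluder dimension $d$. Let $H$ be the horizon, and let $L_{\mathcal F}$ and $L_{\mathcal R}$ be the log-covering numbers of the value and reward classes. Chen et al. (2022) showed that $\tilde O((H^7L_{\mathcal F}+H^5L_{\mathcal R})d^2/\varepsilon^2)$ episodes suffice. In their bound and in later model-free bounds, $L_{\mathcal F}$ multiplies $1/\varepsilon^2$. We show that this is avoidable. With no additional assumption,

$$\tilde O\left(H^4d\left(\frac{Hd+L_{\mathcal R}}{\varepsilon^2}+\frac{L_{\mathcal F}}{\varepsilon}\right)\right)$$

episodes suffice. We also prove lower bounds. For every fixed $H\ge3$, the minimax sample complexity is $d(\min\{d,L_{\mathcal F}\}+L_{\mathcal R})/\varepsilon^2+dL_{\mathcal F}/\varepsilon$, up to logarithmic factors.

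## 1 Introduction

In reward-free RL, an agent explores once and must then produce a near-optimal policy for every reward in a given class, without further interaction (Jin et al., 2020). Chen et al. (2022) showed that this is possible with non-linear value functions. Their algorithm, RFOlive, requires a completeness condition and a small Bellman Eluder (BE) dimension. They suggested that an adaptation of Golf (Jin et al., 2021) would improve the dependence on the horizon and the dimension, and Xie et al. (2023) analyzed such an adaptation.

Both analyses estimate the Bellman errors of all candidate functions to high accuracy, so both pay $L_{\mathcal F}/\varepsilon^2$. This matters because completeness can force the value class to be large even when the BE dimension is small. We show that the correct price of a large class is $L_{\mathcal F}/\varepsilon$. Table 1 compares the bounds.

| Setting | Episodes | Reference |
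|---|---|---|
| Completeness, Q-type BE dimension | $(H^7L_{\mathcal F}+H^5L_{\mathcal R})d^2/\varepsilon^2$ | Chen et al. (2022) |
| Completeness with an exploration class $\mathcal G$, sequential extrapolation coefficient (SEC) | $\mathrm{poly}(H)\,\mathrm{SEC}\log\lvert\mathcal G\rvert/\varepsilon^2$ | Xie et al. (2023) |
| Completeness, Q-type BE dimension | $H^4d(Hd+L_{\mathcal R})/\varepsilon^2+H^4dL_{\mathcal F}/\varepsilon$ | **Theorem 1** |
| The same with fixed $H$: upper and lower bound | $d(\min\{d,L_{\mathcal F}\}+L_{\mathcal R})/\varepsilon^2+dL_{\mathcal F}/\varepsilon$ | **Corollary 2** |

*Table 1: Sample complexities at constant confidence, omitting logarithmic factors.*

**Algorithmic contribution: exploration at rate $1/\varepsilon$.** Like RFOlive, our algorithm explores with the difference class $\mathcal F-\mathcal F$ and zero reward. We penalize each candidate by the second moment of its temporal differences. For the candidates that matter in planning, this moment is of the order of the value that they predict. As a result, a sufficient set of exploration policies is found at a cost linear in $1/\varepsilon$.

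**Algorithmic contribution: planning with two losses.** Our planner first uses squared Bellman errors to locate the optimal value function coarsely. Among the remaining candidates it minimizes average Bellman errors. The selected function has nearly the same sampling noise as the optimal one, so only one function per reward needs to be estimated accurately.

**Implications: positive results.** The leading term of Theorem 1 is bounded independently of the size of the value class. Under linear completeness, it depends on the dimension spanned by the policies' mean features, which may be far below the number of features (Corollary 1).

**Implications: negative results.** The size of the class cannot be removed altogether: $\Omega(dL_{\mathcal F}/\varepsilon)$ episodes are necessary even for one known reward (Theorem 2). The improvement is also specific to the Q-type dimension. It is impossible under V-type dimension or coverability alone.

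**Related work.** Kong et al. (2021) and Zhang et al. (2024) study reward-free RL under pointwise eluder dimensions and stronger closure assumptions. Chen, Mei and Bai (2022) treat model classes. All of these bounds have the log-size of the hypothesis class in the $1/\varepsilon^2$ term. A better horizon dependence than ours is known for linear MDPs (Hu et al., 2023) and tabular MDPs (Ridel and Cohen, 2026; Chen and Zhang, 2026). We do not improve those specialized results.

Several of our ingredients come from earlier work. The difference class and the backup construction in Lemma 2 are due to Chen et al. (2022). Average Bellman errors come from Olive (Jiang et al., 2017), and the squared-loss constraint comes from Golf. Jin et al. (2020) and Wagenmaker et al. (2022) used first-order bounds to explore cheaply in tabular and linear MDPs. Variance penalties (Maurer and Pontil, 2009) and total-variance arguments (Azar et al., 2013) are standard. The principle that a nuisance class should enter only at second order is familiar from semiparametric learning (Foster and Syrgkanis, 2019; see Krishnamurthy et al., 2018, for bandits). Here no split into target and nuisance is given to the learner.

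## 2 Preliminaries

**Markov decision processes.** An MDP has horizon $H\ge2$, steps $h\in[H]=\{0,\dots,H-1\}$, a fixed initial state $x_0$, and unknown transitions. A reward is a tuple $R=(R_h)$ with $R_h:\mathcal X\times\mathcal A\to[0,1]$. We suppress measurability questions and assume that maxima over actions are attained.

For a tuple $f=(f_h)$, let $V_f(x_h)=\max_a f_h(x_h,a)$ and let $\pi_f$ be its deterministic greedy policy. All functions vanish at step $H$. The zero-reward Bellman operator is

$$(\mathcal T_hq)(x,a)=\mathbb E\big[\max_{a'}q(x_{h+1},a')\mid x_h=x,\ a_h=a\big].$$

**Reward-free RL with function approximation.** The agent knows a reward class $\mathcal R$ and a value class $\mathcal F=\prod_h\mathcal F_h$. Members of $\mathcal F_h$ are bounded by $H-h-1$ in absolute value. An algorithm *succeeds* if, after exploration, its output is $\varepsilon$-optimal simultaneously for all $R\in\mathcal R$. Write $\mathcal G=\mathcal F-\mathcal F$.

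**Assumption 1 (Completeness).** For every $h$, we have $\mathcal T_h(\mathcal F_{h+1}+\mathcal R_{h+1})\subseteq\mathcal F_h$ and $\mathcal T_h\mathcal G_{h+1}\subseteq\mathcal G_h$.

By backward induction, $f^*_R:=Q^*_R-R$ belongs to $\mathcal F$. Chen et al. (2022) also require $0\in\mathcal F_h$ and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$. Our upper bounds do not use these two conditions, and our hard instances satisfy them.

**Definition 1 (Q-type BE dimension; Jin et al., 2021).** Distributions $\mu_1,\dots,\mu_k$ are *independent at scale $\omega$* for a class $\mathcal Q$ if there are $\omega'\ge\omega$ and witnesses $q_1,\dots,q_k\in\mathcal Q$ such that

$$\Big(\sum_{j<i}(\mathbb E_{\mu_j}q_i)^2\Big)^{1/2}\le\omega'<|\mathbb E_{\mu_i}q_i|\qquad\text{for all }i.$$

The BE dimension of $\mathcal G$ at scale $\omega$ is the largest such $k$ over all steps $h$. Here $\mathcal Q=\{g_h-\mathcal T_hg_{h+1}:g\in\mathcal G\}$, and each $\mu_i$ is the law of $(x_h,a_h)$ under some $\pi_g$ with $g\in\mathcal G$.

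Throughout, "the BE dimension" refers to the scale $\varepsilon/(4H^2)$. Theorem 1 of Chen et al. (2022) prints the scale $\varepsilon/(4H)$. However, its proof runs Olive at accuracy $\varepsilon/H$, and the Olive guarantee that it invokes then needs our scale.

Let $d\ge1$ be a known bound on the BE dimension, and put

$$J=\lceil\log_2(16H^3/\varepsilon)\rceil,\qquad \bar T=HdJ.$$

Let $\mathcal F^\circ\subseteq\mathcal F$ and $\mathcal R^\circ\subseteq\mathcal R$ be smallest sup-norm covers of radius $\varepsilon/(10^4H^2\sqrt{\bar T})$. Set $L_{\mathcal F}=\log|\mathcal F^\circ|$, $L_{\mathcal R}=\log|\mathcal R^\circ|$ and $\mathcal G^\circ=\mathcal F^\circ-\mathcal F^\circ$. This radius is smaller than that of Chen et al. by a factor $\tilde O(\sqrt H)$, which affects only logarithmic factors for parametric classes.

## 3 VPOlive algorithm and results

### 3.1 The algorithm

In this subsection and in Appendices A and B, **all functions and rewards are divided by $2H$**. Thus $|f|,|f+R|\le1/2$ for $f\in\mathcal F$, and $|g|\le1$ for $g\in\mathcal G$. Define

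$$\alpha=\frac{\varepsilon}{8H^2},\qquad \kappa=\frac{\alpha}{2500},\qquad \rho=\frac{\kappa}{H\sqrt{\bar T}}.$$

In these units the target accuracy is $4H\alpha$, the scale of the BE dimension is $\alpha/H$, and the covering radius is $\rho$.

Data come in batches. Batch $t$ consists of independent full trajectories of a policy $\pi^t$. Write $\mathbb E_t$ for expectation under $\pi^t$, and $\hat{\mathbb E}_t$ for the batch average. For a map $Y$ from trajectories to $\mathbb R^H$, define

$$m(Y)=\sum_h\Big(\sum_t(\mathbb E_tY_h)^2\Big)^{1/2},\qquad s(Y)=\max_t\mathbb E_t\|Y\|_2^2,$$

where $t$ ranges over the current batches. Both are zero when there are no batches. The empirical versions $\hat m,\hat s$ use $\hat{\mathbb E}_t$. Note that $m$ and $\hat m$ are seminorms.

**Online exploration phase.** For $g\in\mathcal G$, let $\zeta^g_h=g_h(x_h,a_h)-V_g(x_{h+1})$. We score $g$ by

$$\hat\Psi(g)=V_g(x_0)-2\hat m(\zeta^g)-\hat s(\zeta^g)/50.$$

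**Offline planning phase.** Given $R$, let $\xi^f_h=f_h(x_h,a_h)-V_{f+R}(x_{h+1})$ and

$$\hat{\mathcal L}(f',f)=\sum_t\hat{\mathbb E}_t\sum_h\big(f'_h(x_h,a_h)-V_{f+R}(x_{h+1})\big)^2.$$

The remaining parameters are $\iota_0=L_{\mathcal R}+\log(10/\delta)$, $\iota=\iota_0+2L_{\mathcal F}$, and

$$n_1=\Big\lceil\frac{H(3\bar T+2\iota)}{\kappa}\Big\rceil,\qquad n_2=n_1+\Big\lceil\frac{\min\{3\bar T+2\iota_0,\,2\iota\}}{H\kappa^2}\Big\rceil,\qquad \beta=\frac{6\kappa^2}{H}+\frac{2\iota}{n_2}.$$

> **Algorithm 1: VPOlive (variance-penalized Olive)**
>
> *Online phase.*
>
> 1. Set $T=0$.
> 2. While $T<\bar T$ and some $g\in\mathcal G^\circ$ has $\hat\Psi(g)>1.1\alpha$: increase $T$ by one, set $\pi^T=\pi_g$, and collect a batch of $n_1$ episodes from $\pi^T$.
> 3. Discard these data. Collect a fresh batch of $n_2$ episodes from each of $\pi^1,\dots,\pi^T$.
>
> *Offline phase, given $R\in\mathcal R$.*
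>
> 4. Replace $R$ by a nearest element of $\mathcal R^\circ$.
> 5. Set $\mathcal F_{\rm sur}=\{f\in\mathcal F^\circ:\hat{\mathcal L}(f,f)-\min_{f'\in\mathcal F^\circ}\hat{\mathcal L}(f',f)\le\beta\}$.
> 6. Let $\hat f$ minimize $\hat m(\xi^f)$ over $\mathcal F_{\rm sur}$, and return $\pi_{\hat f+R}$. If the set is empty, return any policy.

As with RFOlive, we make no claim of computational efficiency.

### 3.2 Main result

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. Suppose that Assumption 1 holds and that the BE dimension is at most $d$. Then VPOlive succeeds with probability at least $1-\delta$. It uses at most

$$\tilde O\left(H^4d\left(\frac{\min\{Hd,L_{\mathcal F}\}+L_{\mathcal R}+\log(e/\delta)}{\varepsilon^2}+\frac{Hd+L_{\mathcal F}}{\varepsilon}\right)\right)$$

episodes, where $\tilde O$ hides only a factor $O(J^2)$.

The proof is in Appendix A. Relative to Theorem 1 of Chen et al. (2022), the cost of a large value class falls from $H^7d^2L_{\mathcal F}/\varepsilon^2$ to $H^4dL_{\mathcal F}/\varepsilon$. The cost of the reward class falls by a factor $Hd$.

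For nonparametric classes, the exponent of $\varepsilon$ improves. Suppose that $\mathcal R$ is finite, $d$ is polylogarithmic in $1/\varepsilon$, and $\mathcal F$ has metric entropy $O(u^{-p})$ at radius $u$. The earlier rate $\varepsilon^{-2-p}$ becomes $\varepsilon^{-2}+\varepsilon^{-1-p}$, which is the parametric rate whenever $p\le1$.

### 3.3 The linear completeness setting

Let $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^D$ be known features of norm at most one. Assume that they are *linearly complete* (Zanette et al., 2020): for every $\theta$ there is $\theta'$ with $\|\theta'\|_2\le\|\theta\|_2$ and $\mathcal T_h\langle\phi_{h+1},\theta\rangle=\langle\phi_h,\theta'\rangle$. Let $\mathcal R$ be any class of rewards that are linear in $\phi$, with coefficient norms at most $\sqrt D$.

**Corollary 1.** Suppose that for each $h$, the vectors $\mathbb E_\pi\phi_h(x_h,a_h)$ lie in an unknown subspace of dimension at most $r$. At constant confidence, VPOlive uses

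$$\tilde O\left(\frac{H^4r(Hr+L_{\mathcal R})}{\varepsilon^2}+\frac{H^5rD}{\varepsilon}\right)$$

episodes.

*Proof.* Let $\mathcal F_h$ consist of the linear functions bounded by $H-h-1$ whose coefficient norm is at most $(H-h-1)\sqrt D$. This class satisfies Assumption 1 (Chen et al., 2022, Appendix C.4), and $L_{\mathcal F}=\tilde O(HD)$. Each residual $g_h-\mathcal T_hg_{h+1}$ is linear with coefficient norm at most $4H\sqrt D$. Projecting the coefficient onto the subspace does not change any of its means. Fact 2 in Appendix A therefore gives $d=\tilde O(r)$. ∎

Taking $r=D$ gives $\tilde O(H^5D^2/\varepsilon^2)$ for the full linear reward class, compared with $\tilde O(H^8D^3/\varepsilon^2)$ in Chen et al. (2022).

### 3.4 Intuition and proof sketch

A planner fails only if one of its Bellman residuals $q\in\mathcal G_h$ has a large mean $u$ under some policy. Backing up $q$ to the initial state gives a function $g\in\mathcal G$ that predicts the value $u$. This is the witness used by Chen et al.

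We observe that, under any policy, the temporal differences of $g$ have total second moment $O(u+\mathbb Eq^2)$. Regression makes $\mathbb Eq^2$ of order $L_{\mathcal F}/n$ under the data policies. So we need only detect a signal of size $u$ in noise of variance $O(u)$. Ignoring $H$ and $d$, this takes $L_{\mathcal F}/u$ samples.

A similar self-bounding relation governs planning. Let $U$ be the total size of the planner's residuals. The difference between its temporal differences and those of $f^*_R$ has second moment $O(U+L_{\mathcal F}/n)$. Ignoring $H$, with $n$ episodes per batch this gives

$$U\lesssim\sqrt{\frac{d+L_{\mathcal R}}n}+\sqrt{\frac{UL_{\mathcal F}}n}+\frac{L_{\mathcal F}}n.$$

Solving for $U$ leaves $L_{\mathcal F}$ only in a term of order $1/n$.

## 4 Hardness results

Constants in this section may depend on $H$.

**Theorem 2.** Fix $H\ge3$, $\varepsilon\le1/16$, and integers $d\ge8$ and $k\ge1$. For each row below, there are finite classes $\mathcal F,\mathcal R$ and a family of MDPs satisfying Assumption 1 with BE dimension $O(d)$. Any algorithm that uses at most $n$ episodes and succeeds with probability $0.9$ on every member of the family obeys the stated bound.

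| | $\log\lvert\mathcal F\rvert$ | $\log\lvert\mathcal R\rvert$ | Lower bound on $n$ |
|---|---|---|---|
| (a), for $k\le d/8$ | $O(k\log d)$ | $0$ | $\Omega(dk/\varepsilon^2)$ |
| (b) | $O(\log d)$ | $O(k)$ | $\Omega(dk/\varepsilon^2)$ |
| (c) | $O(k+\log d)$ | $0$ | $\Omega(dk/\varepsilon)$ |

The proof is in Appendix C. Part (a) embeds the standard multi-task bandit (Lattimore and Szepesvári, 2020, Chapter 24). Part (b) is in the spirit of the task-agnostic lower bound of Zhang et al. (2020). Part (c) adapts the idea behind the example of Dudley et al. (1994), in which small metric entropy under an unknown distribution does not imply learnability.

**Corollary 2.** Fix $H\ge3$ and $\delta=0.1$. Let $\varepsilon\le1/16$, $d\ge C$ and $L_{\mathcal F}\ge C\log d$, for a large enough constant $C$. Consider all problems satisfying Assumption 1 with BE dimension at most $d$, $\log|\mathcal F|\le L_{\mathcal F}$ and $\log|\mathcal R|\le L_{\mathcal R}$. Up to factors polylogarithmic in $d$ and $1/\varepsilon$, their minimax sample complexity is

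$$\frac{d\,(\min\{d,L_{\mathcal F}\}+L_{\mathcal R})}{\varepsilon^2}+\frac{d\,L_{\mathcal F}}{\varepsilon}.$$

*Proof.* For the upper bound, use Theorem 1 if $L_{\mathcal F}\ge d$, and Proposition 1 in Appendix B otherwise. For the lower bound, reduce $d$ by a constant factor and apply Theorem 2. Take $k$ of order $\min\{d,L_{\mathcal F}/\log d\}$ in (a), $L_{\mathcal R}$ in (b), and $L_{\mathcal F}$ in (c). If $L_{\mathcal R}$ is below a constant, (a) already dominates its term. ∎

## 5 Conclusion and discussion

Under completeness and low Q-type BE dimension, enlarging the value class beyond log-size $Hd$ costs only a term of order $1/\varepsilon$, and such a term is necessary. This settles the dependence on $d$, $L_{\mathcal F}$, $L_{\mathcal R}$ and $\varepsilon$ up to logarithms.

We have not determined the optimal dependence on the horizon. Our bound contains $H^5d^2/\varepsilon^2$, whereas Hu et al. (2023) prove a lower bound of order $H^3d^2/\varepsilon^2$ for linear MDPs. We also do not know whether an oracle-efficient algorithm can attain the $L_{\mathcal F}/\varepsilon$ dependence.

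## Appendix A. Proof of Theorem 1

Besides standard scalar inequalities, the paper uses two published facts.

**Fact 1 (Bernstein's inequality in Hilbert space; Pinelis, 1994).** Let $X_1,\dots,X_n$ be i.i.d. centered vectors with $\|X_i\|\le b$ and $\mathbb E\|X_i\|^2\le\sigma^2$. For every $u>0$, with probability at least $1-2e^{-u}$,

$$\Big\|\frac1n\sum_iX_i\Big\|\le\sqrt{\frac{2\sigma^2u}n}+\frac{2bu}{3n}.$$

**Fact 2 (Russo and Van Roy, 2013; Jin et al., 2021).** Suppose that $\mathbb E_\mu q=\langle\phi_\mu,w_q\rangle$ for vectors in $\mathbb R^r$ with $\|\phi_\mu\|\le1$ and $\|w_q\|\le W$. Then every independent sequence at scale $\omega$ has length $O(r\log(2+W/\omega))$.

We work in the units of Section 3.1.

### A.1 Concentration across batches

**Lemma 1.** Fix a map $Y$ from trajectories to $[-2,2]^H$. Suppose that at most $\bar T$ batches of size $n$ are collected, and that each policy may depend on earlier batches. Let $z>0$ and $\tau=H(3\bar T+2z)/n$. With probability at least $1-2e^{-z}$, after every batch,

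$$|\hat m(Y)-m(Y)|\le\sqrt{2\tau s(Y)}+3\tau,\qquad |\hat s(Y)-s(Y)|\le s(Y)/2+7\tau.\tag{1}$$

*Proof.* Write $s_t=\mathbb E_t\|Y\|^2$ and $e_t=\hat{\mathbb E}_tY-\mathbb E_tY$. Let $Z_t$ be the least $u\ge0$ such that

$$\|e_t\|\le\sqrt{2s_tu/n}+3\sqrt H\,u/n.$$

Set $Z_t=0$ if batch $t$ is not collected. Fact 1 with $b=4\sqrt H$ gives $\Pr(Z_t>u\mid\text{past})\le2e^{-u}$. Hence $\mathbb E[e^{Z_t/2}\mid\text{past}]\le3$. By Markov's inequality, $\sum_tZ_t\le3\bar T+2z$ with probability at least $1-e^{-z}$. On this event, the triangle and Cauchy–Schwarz inequalities give

$$|\hat m-m|\le\sqrt H\Big(\sum_t\|e_t\|^2\Big)^{1/2}\le\sqrt{\frac{2Hs\sum_tZ_t}n}+\frac{3H\sum_tZ_t}n\le\sqrt{2\tau s}+3\tau.$$

Next apply Fact 1 to the scalar $\|Y\|^2\in[0,4H]$, whose variance is at most $4Hs_t$, with $u=3\bar T+2z$. This yields

$$|\hat{\mathbb E}_t\|Y\|^2-s_t|\le\sqrt{8\tau s_t}+8\tau/3\le s_t/2+7\tau.$$

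The probability that this fails for some $t$ is at most $2\bar Te^{-u}\le e^{-z}$. ∎

### A.2 The online phase

For a function $q$ on $\mathcal X\times\mathcal A$, write $\|q\|_h=\sup_\pi|\mathbb E_\pi q(x_h,a_h)|$. The supremum is over all policies.

**Lemma 2.** With probability at least $1-\delta/5$, the selected policies satisfy, for all $h$ and all $q\in\mathcal G_h$,

$$\|q\|_h\le1.5\alpha+3\Big(\sum_t(\mathbb E_tq)^2\Big)^{1/2}+\max_t\mathbb E_tq^2.\tag{2}$$

*Proof.* Apply Lemma 1 with $z=\iota$ to $\zeta^g$ for every $g\in\mathcal G^\circ$. The failure probability is at most $2|\mathcal F^\circ|^2e^{-\iota}\le\delta/5$, and $\tau\le\kappa$. Since $\sqrt{2\kappa s}\le s/200+100\kappa$, (1) implies

$$V_g(x_0)-2m(\zeta^g)-\frac{s(\zeta^g)}{25}-207\kappa\ \le\ \hat\Psi(g)\ \le\ V_g(x_0)-2m(\zeta^g)+207\kappa.\tag{3}$$

*Step 1: termination.* Suppose that $\hat\Psi(g)>1.1\alpha$. By telescoping and (3),

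$$\sum_h\mathbb E_{\pi_g}\zeta^g_h=V_g(x_0)>\alpha+2m(\zeta^g).$$

So some $h$ satisfies $\mathbb E_{\pi_g}\zeta_h^g>\alpha/H+2m_h$, where $m_h$ is the $h$-th summand of $m(\zeta^g)$. Let $j\ge0$ be the least integer with $2^j\alpha/H\ge m_h$. Then

$$m_h\le2^j\alpha/H<\mathbb E_{\pi_g}\zeta_h^g\le2,$$

and hence $j<J$. Give $\pi_g$ the label $(h,j)$.

For every policy $\pi$ we have $\mathbb E_\pi\zeta^g_h=\mathbb E_\pi[g_h-\mathcal T_hg_{h+1}]$. The step-$h$ distributions of the policies labeled $(h,j)$ therefore form an independent sequence with $\omega'=2^j\alpha/H$. Each label occurs at most $d$ times, so a $(\bar T+1)$-th labeled policy cannot exist. Consequently, when the loop ends, every $g\in\mathcal G^\circ$ has $\hat\Psi(g)\le1.1\alpha$.

*Step 2: passing from the cover to $\mathcal G$.* Each $g\in\mathcal G$ is within $2\rho$ of $\mathcal G^\circ$. Such a perturbation changes $V_g(x_0)$ by at most $2\kappa$ and each coordinate of $\zeta^g$ by at most $4\rho$. It thus changes $m$ by at most $4\kappa$ and $s$ by at most $16\kappa$. Since $218\kappa\le0.1\alpha$, (3) gives

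$$V_g(x_0)\le1.2\alpha+2m(\zeta^g)+s(\zeta^g)/25\qquad\text{for all }g\in\mathcal G.\tag{4}$$

*Step 3: the witness has a small second moment.* Fix $q\in\mathcal G_h$ and let $u=\|q\|_h$. As $\mathcal G_h$ is symmetric, we may assume that $u=\sup_\pi\mathbb E_\pi q$. Set $g_h=q$, set $g_k=\mathcal T_kg_{k+1}$ for $k<h$, and set $g_k=0$ for $k>h$. By Assumption 1, $g\in\mathcal G$. Moreover,

$$V_g(x_0)=u,\qquad m(\zeta^g)=\Big(\sum_t(\mathbb E_tq)^2\Big)^{1/2}.$$

Abbreviate $V_k=V_g(x_k)$ and $G_k=g_k(x_k,a_k)$. For $k<h$, $G_k$ is the conditional mean of $V_{k+1}$. Therefore

$$\mathbb E_t\|\zeta^g\|^2=\sum_{k<h}\mathbb E_t[V_{k+1}^2-G_k^2]+\mathbb E_tq^2\le\sum_{k\le h}\mathbb E_t[V_k^2-G_k^2]+2\mathbb E_tq^2.$$

Because $-1\le G_k\le V_k\le1$, we have $V_k^2-G_k^2\le2(V_k-G_k)$. Also,

$$\sum_{k\le h}\mathbb E_t[V_k-G_k]=u-\mathbb E_tq\le2u.$$

Hence $s(\zeta^g)\le4u+2\max_t\mathbb E_tq^2$. Substituting into (4) and solving for $u$ proves (2). ∎

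### A.3 The offline phase

Condition on policies that satisfy (2). From now on, empirical quantities refer to the fresh batches. For $R\in\mathcal R^\circ$ and $f\in\mathcal F$, define

$$\bar f_h=\mathcal T_h(f_{h+1}+R_{h+1}),\qquad\Delta^f_h=f_h-\bar f_h,\qquad U(f)=\sum_h\|\Delta_h^f\|_h.$$

Assumption 1 gives $\bar f\in\mathcal F$ and $\Delta^f_h\in\mathcal G_h$. We also regard $\Delta^f$ as the vector $(\Delta_h^f(x_h,a_h))_h$. Write $f^*=f^*_R$ and $\xi^*=\xi^{f^*}$. Fix $f^\circ\in\mathcal F^\circ$ within $\rho$ of $f^*$.

**Lemma 3.** With probability at least $1-\delta/5$, the following holds for every $R\in\mathcal R^\circ$. We have $f^\circ\in\mathcal F_{\rm sur}$, and every $f\in\mathcal F_{\rm sur}$ satisfies $\sum_t\hat{\mathbb E}_t\|\Delta^f\|^2\le4\beta$.

*Proof.* Fix $f,f'\in\mathcal F^\circ$ and $R$. At each observed transition, let $D=(f'_h-\bar f_h)(x_h,a_h)$ and $e=\bar f_h(x_h,a_h)-V_{f+R}(x_{h+1})$. Given the past and $(x_h,a_h)$, the variable $e$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\exp(\pm2De-D^2/2)$ has conditional mean at most one. So with probability at least $1-2e^{-\iota}$,

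$$\Big|2\sum De\Big|\le\tfrac12\sum D^2+\iota.$$

Let $\hat S(f',f)=\sum_t\hat{\mathbb E}_t\|f'-\bar f\|^2$. Expand the squares and take a union bound over $(f,f',R)$. With probability at least $1-\delta/5$,

$$\big|\hat{\mathcal L}(f',f)-\hat{\mathcal L}(\bar f,f)-\hat S(f',f)\big|\le\hat S(f',f)/2+\iota/n_2.\tag{5}$$

Since $\Delta^{f^*}=0$, we have $|\Delta_h^{f^\circ}|\le2\rho$. Thus $\hat S(f^\circ,f^\circ)\le4\rho^2H\bar T=4\kappa^2/H$. By (5), the excess loss of $f^\circ$ is at most $6\kappa^2/H+2\iota/n_2=\beta$.

For $f\in\mathcal F_{\rm sur}$, choose $f'\in\mathcal F^\circ$ within $\rho$ of $\bar f$. Then (5) gives

$$\hat S(f,f)/2\le\beta+3\kappa^2/(2H)+2\iota/n_2\le2\beta.\qquad∎$$

The next lemma shows that a function with small residuals has nearly the same noise as $f^*$. It uses squared residuals only under the policy that generates the data.

**Lemma 4.** For every $f\in\mathcal F$ and every Markov policy $\pi$,

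$$\mathbb E_\pi\|\xi^f-\xi^*\|^2\le H^2\,\mathbb E_\pi\|\Delta^f\|^2+4H\,U(f),\qquad\mathbb E_\pi\|\xi^*\|^2\le1/2.$$

*Proof.* Let $W_h=V_{f+R,h}-V^*_{R,h}$, which lies in $[-1,1]$. For a policy $\mu$, define

$$B_h^\mu(x)=\mathbb E_\mu\Big[\sum_{k\ge h}\Delta_k^f\,\Big|\,x_h=x\Big].$$

Let $B_h^+$ and $B_h^-$ be its supremum and infimum over $\mu$.

The function $f+R$ is the optimal Q-function for the reward $R+\Delta^f$. It follows that $B_h^-\le W_h\le B_h^+$. The function $B_h^\pi$ lies in the same interval. Following $\pi$ until step $h$ and then optimizing the reward $\pm\Delta^f$ shows that $|\mathbb E_\pi B_h^\pm|\le U(f)$. Therefore

$$\mathbb E_\pi|W_h-B_h^\pi|\le2U(f).$$

For $|w|\le1$ and any real $b$, we have $w^2\le b^2+2w(w-b)\le b^2+2|w-b|$. Jensen's inequality and Cauchy–Schwarz then give

$$\mathbb E_\pi W_h^2\le\mathbb E_\pi(B_h^\pi)^2+4U(f)\le H\,\mathbb E_\pi\|\Delta^f\|^2+4U(f).$$

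Now

$$\xi_h^f-\xi_h^*=\Delta_h^f+\mathbb E[W_{h+1}\mid x_h,a_h]-W_{h+1}(x_{h+1}).$$

Its second moment is at most $\mathbb E_\pi(\Delta_h^f)^2+\mathbb E_\pi W_{h+1}^2$. Summing over $h$ and using $W_H=0$ proves the first claim.

For the second claim, $f_h^*$ is the conditional mean of $V_{h+1}^*$, and $0\le f_h^*\le V_h^*\le1/2$. Hence

$$\mathbb E_\pi\|\xi^*\|^2\le\sum_h\mathbb E_\pi[(V_h^*)^2-(f_h^*)^2]\le\sum_h\mathbb E_\pi[V_h^*-f_h^*]=V_0^*(x_0)\le1/2.\qquad∎$$

### A.4 Completing the proof

Apply Lemma 1 to the fresh batches for three families, with $f\in\mathcal F^\circ$ and $R\in\mathcal R^\circ$:

- $Y=\Delta^f$, with $z=\iota$;
- $Y=\xi^f-\xi^*$, with $z=\iota$;
- $Y=\xi^*$, with $z=\iota_0$.

Each family fails with probability at most $\delta/5$. In all three, $\tau\le\kappa$ because $n_2\ge n_1$. These events and those of Lemmas 2 and 3 hold together with probability at least $1-\delta$. We work on their intersection.

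Fix $R\in\mathcal R^\circ$, and write $\Delta=\Delta^{\hat f}$ and $U=U(\hat f)$. Since $2\iota/n_2\le\kappa/H$ and $H\ge2$, we have $\beta\le\kappa$. Lemma 3 and (1) give

$$s(\Delta)\le2\hat s(\Delta)+14\kappa\le22\kappa.\tag{6}$$

Summing (2) over $h$ with $q=\Delta_h$, we obtain

$$U\le1.5H\alpha+3m(\Delta)+22H\kappa.\tag{7}$$

We claim that

$$m(\Delta)\le80H\kappa+U/30.\tag{8}$$

By the definition of $n_2$, at least one of the following cases applies.

*Case (i): $n_2\ge(3\bar T+2\iota_0)/(H\kappa^2)$.* For the third family we then also have $\tau\le H^2\kappa^2$. Since $m(\xi^*)=0$ and $s(\xi^*)\le1/2$, (1) gives $\hat m(\xi^*)\le H\kappa+3\kappa$. By the choice of $\hat f$,

$$\hat m(\xi^{\hat f})\le\hat m(\xi^{f^\circ})\le\hat m(\xi^*)+2\kappa.$$

Thus $\hat m(\xi^{\hat f}-\xi^*)\le2H\kappa+8\kappa$. The vectors $\xi^{\hat f}-\xi^*$ and $\Delta$ have the same mean under every policy. So (1), Lemma 4 and (6) yield

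$$m(\Delta)\le2H\kappa+11\kappa+\sqrt{2\kappa(22H^2\kappa+4HU)}\le20H\kappa+\sqrt{8H\kappa U}.$$

As $\sqrt{8H\kappa U}\le60H\kappa+U/30$, (8) follows.

*Case (ii): $n_2\ge2\iota/(H\kappa^2)$.* Then $\beta\le7H\kappa^2$. Cauchy–Schwarz and Lemma 3 give $\hat m(\Delta)\le\sqrt{4H\beta}\le6H\kappa$. By (1) and (6), $m(\Delta)\le6H\kappa+10\kappa$, which implies (8).

Combining (7) and (8) gives $0.9U\le1.5H\alpha+262H\kappa$, so $U\le1.8H\alpha$.

The returned policy is optimal for $R+\Delta$. Under any policy, the return for this reward differs from the return for the unrounded reward by at most $U+H\rho$. The suboptimality is therefore at most $2(U+H\rho)\le4H\alpha$, which is $\varepsilon$ in the original units.

Finally, the algorithm uses at most $\bar T(n_1+n_2)$ episodes, where

$$n_1=O\Big(\frac{H^3(\bar T+L_{\mathcal F}+\iota_0)}\varepsilon\Big),\qquad n_2-n_1=O\Big(\frac{H^3(\min\{\bar T,L_{\mathcal F}\}+\iota_0)}{\varepsilon^2}\Big).$$

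Substituting $\bar T=HdJ$ proves Theorem 1. ∎

## Appendix B. Very small classes

For fixed $H$, the term $d^2/\varepsilon$ in Theorem 1 can dominate when $L_{\mathcal F}+L_{\mathcal R}<\varepsilon d$. A squared-loss argument handles this regime. It is essentially the reward-free Golf argument of Xie et al. (2023). We include it so that Corollary 2 holds under exactly Assumption 1, and we do not optimize its dependence on $H$.

**Proposition 1.** Under the conditions of Theorem 1, $\tilde O(H^7d\,\iota/\varepsilon^2)$ episodes suffice.

*Proof.* Use batches of size $n=\lceil CH^2\iota/\kappa^2\rceil$, for a large absolute constant $C$. For $g\in\mathcal G$, define $\bar g$, $\Delta^g$ and $\hat{\mathcal L}$ as before, with zero reward. Then $\bar g\in\mathcal G$. Put

$$S(g)=\sum_t\mathbb E_t\|\Delta^g\|^2,\qquad \mathrm{ex}(g)=\hat{\mathcal L}(g,g)-\min_{g'\in\mathcal G^\circ}\hat{\mathcal L}(g',g).$$

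Fix $g,g'\in\mathcal G^\circ$. Let $X$ be the loss of $g'$ minus the loss of $\bar g$ in one episode, both with targets $V_g$. Then

$$|X|\le4H,\qquad\mathbb EX=\mathbb E\|g'-\bar g\|^2,\qquad\mathbb EX^2\le16H\,\mathbb EX,$$

where expectations are conditional on earlier episodes. By Freedman's inequality, with probability at least $1-2e^{-\iota}$, all partial sums satisfy $|\sum(X-\mathbb EX)|\le\frac12\sum\mathbb EX+CH\iota$. Approximating $\bar g$ within $2\rho$, as in Lemma 3, gives

$$|\mathrm{ex}(g)-S(g)|\le S(g)/2+8\kappa^2/H.\tag{9}$$

The same bound holds for $f\in\mathcal F^\circ$ and $R\in\mathcal R^\circ$, with the minimum taken over $\mathcal F^\circ$. All these bounds hold together with probability at least $1-\delta$.

Run lines 1–2 of Algorithm 1 with the score $V_g(x_0)-2\sqrt{2H\,\mathrm{ex}(g)}$. By (9),

$$m(\zeta^g)\le\sqrt{HS(g)}\le\sqrt{2H\,\mathrm{ex}(g)}+4\kappa,$$

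so Step 1 of Lemma 2 applies. At termination, (9) gives $V_g(x_0)\le1.1\alpha+4\sqrt{HS(g)}+8\kappa$ on $\mathcal G^\circ$. Passing to $\mathcal G$ adds at most $18\kappa$. The backup construction of Step 3 now yields

$$\|q\|_h\le1.5\alpha+4\Big(H\sum_t\mathbb E_tq^2\Big)^{1/2}\qquad\text{for all }q\in\mathcal G_h.$$

Given a rounded reward, let $\hat f$ minimize $\mathrm{ex}$ over $\mathcal F^\circ$ on the same data. Since $S(f^\circ)\le4\kappa^2/H$, (9) gives $S(\hat f)\le44\kappa^2/H$. Hence $U(\hat f)\le1.5H\alpha+27H\kappa\le1.8H\alpha$, and we conclude as in Appendix A.4. The number of episodes is at most $\bar Tn$. ∎

## Appendix C. Proof of Theorem 2

We return to the original units and write $\omega=\varepsilon/(4H^2)$. Unspecified rewards are zero, unspecified classes $\mathcal F_h$ equal $\{0\}$, and unspecified transitions lead to a fixed absorbing state. The transition at step 0 depends only on the action.

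An independent sequence cannot repeat a distribution. So the dimension at any step is at most the number of roll-in distributions at that step.

### C.1 A detection lemma

**Lemma 5.** Let $d\ge8$ and $N>4$. Suppose that an episode with first action $a$ can be simulated from one draw from a distribution $Q_a$. In the model $M_{ij}$, for $1\le i\le d$ and $1\le j\le N$, only $Q_i$ is changed. Its replacement $Q_{ij}$ has density $w_{ij}$ with respect to $Q_i$. Assume that

$$\mathbb E_{Q_i}w_{ij}^2\le1+\chi,\qquad \mathbb E_{Q_i}w_{ij}w_{ij'}=1\quad(j\ne j').$$

If an $n$-episode algorithm identifies $i$ with probability at least $0.9$ in every $M_{ij}$, then $n\ge d\log(N/4)/(2\chi)$.

*Proof.* Let $\ell=\lfloor\log(N/4)/\chi\rfloor$. The $\chi^2$-divergence of $N^{-1}\sum_jQ_{ij}^{\otimes\ell}$ from $Q_i^{\otimes\ell}$ is at most $(1+\chi)^\ell/N\le1/4$. Their total variation distance is therefore at most $1/4$.

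Let $\hat\imath$ be the output, and let $K_i$ count the episodes with first action $i$. The event $\{\hat\imath=i\}\cup\{K_i>\ell\}$ is determined by the first $\ell$ draws for action $i$, the draws for the other actions, and the algorithm's randomness. In the unchanged model, it follows that

$$\Pr(\hat\imath=i)+\Pr(K_i>\ell)\ge0.65.$$

Summing over $i$ gives $1+n/(\ell+1)\ge0.65d$. Hence $n\ge d(\ell+1)/2$. ∎

### C.2 Part (a)

**Construction.** Let $b=\lfloor d/k\rfloor\ge8$ and $\lambda=4\varepsilon$. Actions $a$ and parameters $\theta$ range over $\{1,\dots,b\}^k$. The first action leads to $x^+$ with probability

$$f_\theta(a)=\frac12+\frac\lambda k\sum_{l=1}^k\mathbf 1\{a_l=\theta_l\},$$

and otherwise to $x^-$. Set $R_1=\mathbf 1\{x=x^+\}$ and $\mathcal F_0=\{0\}\cup\{f_\theta\}_\theta$.

**Verifying the assumptions.** Completeness and the size bound are immediate. The residuals $\pm f_\theta$ have absolute value in $[1/2,3/4]$, so they can be witnesses only for the first three terms of an independent sequence. Every other residual has the form $\lambda\langle\phi(a),\phi(\theta)-\phi(\theta')\rangle$, where $\phi(a)\in\mathbb R^{bk}$ is the one-hot encoding of $a$ scaled to unit norm. By Fact 2, the dimension is $O(d\log(2+\lambda/\omega))=O(d)$.

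**Lower bound.** Draw $\hat a$ from the output policy. An $\varepsilon$-optimal policy matches at least three quarters of the coordinates in expectation. Thus $k^{-1}\sum_l\Pr_\theta(\hat a_l=\theta_l)\ge0.675$ for every $\theta$.

Compare $\theta$ with the model in which the $l$-th summand is deleted. That model does not depend on $\theta_l$. The KL divergence of its transcript from the transcript under $\theta$ is at most $6(\lambda/k)^2$ times its expected number of episodes with $a_l=\theta_l$. Average over $\theta$ and $l$, and apply the inequalities of Pinsker and Jensen:

$$0.675\le\frac1b+\sqrt{\frac{3\lambda^2n}{k^2b}}.$$

Hence $n=\Omega(bk^2/\lambda^2)=\Omega(dk/\varepsilon^2)$. ∎

### C.3 Part (b)

**Construction.** Let $N=2^{k+2}$ and $\mathcal A=\{0,\dots,d\}$. The first action leads to a state $z\in\{0,1\}^N$ with independent coordinates. Their means are $1/2+3\varepsilon$ after action 0, and $1/2$ after any other action. In $M_{ij}$, coordinate $j$ instead has mean $1/2+6\varepsilon$ after action $i$. The rewards are $R^l_1(z,a)=z_l$ for $1\le l\le N$.

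**Verifying the assumptions.** Across all models and rewards, there are only $d+1$ distinct backups $\mathcal T_0R_1^l$. Let $\mathcal F_0$ consist of these and $0$. Completeness holds, and the dimension is at most $d+1$.

**Lower bound.** In $M_{ij}$, an $\varepsilon$-optimal policy for $R^j$ chooses $i$ with probability at least $2/3$. For every other reward, an $\varepsilon$-optimal policy chooses $0$ with probability at least $2/3$. Simultaneous success therefore identifies $i$. Lemma 5 applies with $\chi=144\varepsilon^2$ and gives $n=\Omega(dk/\varepsilon^2)$. ∎

### C.4 Part (c)

**Construction.** Let $N=2^{k+2}$, $p=6\varepsilon$, $\gamma=1/(96H^2)$ and $\mathcal A=\{1,\dots,d\}$. Each episode draws a hidden uniform sign $y$. A first action $i'$ leads to a blank state with probability $1-p$. Otherwise it leads to a state $(i',z)$ with $z\in\{-1,0,1\}^N$.

In the unchanged model, the coordinates of $z$ are independent of one another and of $y$. Each takes the values $+1$ and $-1$ with probability $\gamma/2$ apiece. In $M_{ij}$, after action $i$, coordinate $z_j$ is replaced by $y$.

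The second action $a$ leads to $x^+$ if $(-1)^a=y$, and to $x^-$ otherwise. The only reward is $R_2=\mathbf 1\{x=x^+\}$. Define

$$\psi_{ij}((i',z),a)=\mathbf 1\{i'=i\}\,z_j(-1)^a,$$

with $\psi_{ij}=0$ at all other states. Then $M_{ij}$ is an MDP whose step-1 probability of reaching $x^+$ is $(1+\psi_{ij})/2$. We use this formula at unreachable states as well.

**Verifying completeness.** Let $\mathcal F_1=\{0\}\cup\{(1+\psi_{ij})/2\}_{i,j}$. Let $\mathcal F_0$ consist of the backups of all members of $\mathcal F_1-\mathcal F_1$ under all the models. Since $\mathcal F_1\subseteq\mathcal F_1-\mathcal F_1$ and $0\in\mathcal F_0$, all the completeness conditions hold. Also $|\mathcal F|\le(dN+1)^4$.

**Verifying the dimension.** At step 0 the dimension is at most $d$. At step 1 the residual class is $\mathcal F_1-\mathcal F_1$. In $M_{ij}$, every pair $(i',j')\ne(i,j)$ and every policy satisfy

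$$|\mathbb E_\pi\psi_{i'j'}|\le p\gamma=\omega/4.$$

Call the nine differences of the functions $0$, $1/2$ and $(1+\psi_{ij})/2$ *centers*. Each residual has a center whose mean is within $\omega/4$ of its own under every policy.

Suppose that five witnesses of an independent sequence share a center. The last of them then has absolute mean greater than $\omega'-\omega/2\ge\omega'/2$ under the distributions of the other four. The sum of these squared means exceeds $\omega'^2$, a contradiction. So the dimension at step 1 is at most $36$, however large $N$ is.

**Lower bound.** The optimal return is $1/2+3\varepsilon$, and any first action other than $i$ gives return $1/2$. Success therefore identifies $i$.

An episode can be simulated from the draw $(x_1,y)$. The density $w_{ij}$ equals $1$ at the blank state and $(2/\gamma)\mathbf 1\{z_j=y\}$ elsewhere. Given $y$ and a non-blank state, these densities are independent across $j$ and have mean one. Lemma 5 thus applies with $\chi=2p/\gamma$, and gives

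$$n\ge\frac{\gamma\,dk\log2}{24\,\varepsilon}.\qquad∎$$

**Remark (V-type dimension and coverability).** In this construction, take $d=8$ and $p=\gamma=1$. After action $i$ in $M_{ij}$, let $z_j=y$ with probability $1/2+3\varepsilon$, and $z_j=-y$ otherwise. Build $\mathcal F$ in the same way from the functions $1/2+3\varepsilon\psi_{ij}$.

There are eight actions and at most eight state distributions at step 1. So the V-type BE dimension (Jin et al., 2021) and the coverability coefficient (Xie et al., 2023) are bounded by constants. Now $w_{ij}=1+6\varepsilon z_jy$, and Lemma 5 with $\chi=36\varepsilon^2$ gives $n=\Omega(\log|\mathcal F|/\varepsilon^2)$. Neither quantity can therefore replace the Q-type dimension in Theorem 1.
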